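# Nearly Optimal Differentially Private Nonsmooth Nonconvex Optimization with Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to find a stationary point of a Lipschitz nonconvex loss under $(\varepsilon,\delta)$-Differential Privacy (DP). Existing lower bounds come from convex instances and leave polynomial gaps. We close these gaps, up to logarithmic factors, for algorithms that make polynomially many oracle queries to the loss. Only the final output is required to be private. For the empirical risk with initial suboptimality $\Delta$, the sample complexity is $\tilde\Theta\big(\frac{\sqrt{d\Delta}}{\varepsilon\sqrt r\,\alpha^{3/2}}\big)$ for $(r,\alpha)$-Goldstein stationarity. It is $\tilde\Theta\big(\frac{\sqrt{d\Delta\beta}}{\varepsilon\alpha^{2}}\big)$ for $\beta$-weakly convex losses and $\tilde\Theta\big(\frac{\sqrt{d\Delta\beta}}{\varepsilon\alpha^{3/2}}\big)$ for $\beta$-smooth losses. The lower bounds hold in every dimension $d$ above a polylogarithmic threshold, and they extend to the population risk. With unlimited queries, $\tilde O(\frac d{\alpha\varepsilon})$ samples suffice for all three empirical problems. Private nonconvex optimization therefore has a computational–statistical gap, which can be exponential.

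## 1 Introduction

Differential Privacy (DP) [16] is the standard guarantee for models trained on sensitive data. Its cost is well understood for convex losses. The losses used in practice, beginning with those of ReLU networks, are neither convex nor smooth.

Ding et al. [15] studied a single ReLU neuron. They gave efficient private algorithms and used a tracing attack to show that their rate is nearly optimal. For a general nonconvex loss $f$, global minimization is intractable. One looks instead for an $\alpha$-stationary point of the empirical or population risk,

$$F_S(w)=\frac1n\sum_{x\in S}f(w;x),\qquad F_{\mathcal D}(w)=\mathbb E_{x\sim\mathcal D}f(w;x).$$

Here the bounds are far apart. A stochastic gradient method that runs for $T$ steps becomes private, by Gaussian noise and composition, once $n\approx\sqrt{dT}/\varepsilon$. For nonconvex losses $T$ scales as $\alpha^{-3}$ or $\alpha^{-4}$. The known lower bound is only $\sqrt d/(\alpha\varepsilon)$ [1].

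Composition looks wasteful, because it protects all $T$ iterates although only one point is released. An algorithm could explore the loss non-privately and randomize at the end. We show that no such shortcut exists for query-efficient algorithms. The contributions are as follows.

**1)** Every private algorithm making polynomially many queries needs $\tilde\Omega(\sqrt{dT}/\varepsilon)$ samples, for nonsmooth, weakly convex and smooth losses (Theorem 4). For the empirical risk, this matches noisy gradient methods in every parameter, up to logarithms. The algorithm may read each sample in the clear, make non-private queries, and compute without limit between queries.

**2)** The bound already holds in polylogarithmic dimension, where exhaustive search does much better. For Goldstein stationarity with radius $r$, the sample complexity is at most logarithmic in $1/r$ with unlimited queries. With polynomially many queries it grows as $1/\sqrt r$.

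**3)** All three bounds follow from one family of losses, each the sum of a convex data term and a smooth regularizer (Theorem 3). Any stationary point that can be found efficiently has absorbed a fingerprinting code whose length can far exceed $d$.

## 2 Related Work

**Private Convex Optimization.** Optimal excess risk rates were established in [4, 5], with lower bounds based on fingerprinting codes [8, 10, 25]. Menart and Nikolov [23] bound the number of gradient queries. Their nonsmooth bound assumes that the oracle's responses are themselves private.

**Private Nonconvex Optimization.** For smooth losses, the empirical gradient norm $\tilde O((\sqrt d/n\varepsilon)^{2/3})$ is attained in [1, 26]. Arora et al. [1] prove the lower bound $\Omega(\sqrt d/n\varepsilon)$ and ask whether their rate can be improved. They argue informally that methods which privatize each gradient query cannot improve it. Lowy, Ullman and Wright [21] obtain $\tilde O(d^{2/3}/n\varepsilon)$ by running the exponential mechanism on a set of bounded diameter.

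Weakly convex losses were studied in [6]. For Goldstein stationarity of the population risk, Kornowski, Liu and Talwar [20], improving on [28], use $\tilde O\big(\frac d{\alpha^2}+\frac{d^{3/4}}{\varepsilon\sqrt r\alpha^{3/2}}\big)$ samples. Theorem 4 shows that their second term has the optimal dependence on $r$, $\alpha$ and $\varepsilon$.

**Sources of the Techniques.** The construction borrows four ideas.

- Giving each user one secret per position of a fingerprinting code comes from traitor tracing [7, 27].
- The prior in Lemma 9 follows [24].
- Lemma 5 is a version of the hidden-path construction for Brouwer fixed points [3, 18].
- Periodic objectives were used in [19] to show that unconstrained stationarity is PLS-hard.

The usual chain constructions [2, 11] spend new dimensions on every stage. Ours reuses the same coordinates throughout.

## 3 Preliminaries

**Notations.** Norms are Euclidean. We write $\mathrm{poly}(k)$ for a quantity bounded by $k^C$, with $C$ an absolute constant. Throughout, $0<\alpha,\varepsilon\le1$.

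**Assumption 1.** Each $f(\cdot;x):\mathbb R^d\to[0,\infty)$ is continuously differentiable and $1$-Lipschitz, and $f(0;x)\le\Delta$.

Other Lipschitz constants follow by scaling. Requiring differentiability only strengthens the lower bounds.

**Definition 1 (Private Query Algorithm).** A $Q$-query algorithm $\mathcal A$ receives a dataset $S$ of size $n$. It adaptively obtains $f(w;x)$ and $\nabla f(w;x)$ for at most $Q$ pairs $(w,x)$, where $x$ need not belong to $S$, and outputs a point. It is $(\varepsilon,\delta)$-DP if, for every loss $f$ in the class, all $S,S'$ differing in one sample, and every event $E$,
$$\mathbb P[\mathcal A^f(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A^f(S')\in E]+\delta .$$

**Definition 2 (Stationarity).** The Goldstein measure and the Moreau envelope of $F$ are
$$\|\nabla F(w)\|_r=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla F(w'):\|w'-w\|\le r\}\big),\qquad F^\beta(w)=\min_{w'}\big\{F(w')+\beta\|w'-w\|^2\big\}.$$
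We consider three problems, each with a complexity parameter $T$.

| Problem | Further assumption on $f(\cdot;x)$ | Error at $w$ | $T$ |
|---|---|---|---|
| Nonsmooth | none | $\lVert\nabla F(w)\rVert_r$ | $\Delta/(r\alpha^3)$ |
| Weakly convex | $f+\frac\beta2\lVert\cdot\rVert^2$ is convex | $\lVert\nabla F^\beta(w)\rVert$ | $\Delta\beta/\alpha^4$ |
| Smooth | $\nabla f$ is $\beta$-Lipschitz | $\lVert\nabla F(w)\rVert$ | $\Delta\beta/\alpha^3$ |

An algorithm is *$\alpha$-accurate* if its expected error is at most $\alpha$ on every instance. In the empirical version $F=F_S$. In the population version $F=F_{\mathcal D}$ and $S\sim\mathcal D^n$. We assume $\alpha^2T\ge1$.

## 4 Upper Bounds

The two results of this section are routine consequences of known methods. They provide the benchmarks for Section 5 and are proved in Appendix A.

**Theorem 1 (Noisy Gradient Methods).** Let $0<\delta\le1/2$. Each empirical problem has an $(\varepsilon,\delta)$-DP, $\alpha$-accurate algorithm making $O(nT)$ queries, provided that $n\ge C\sqrt{dT\log(1/\delta)}/\varepsilon$.

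**Theorem 2 (Exhaustive Search).** With unlimited access to the loss, each empirical problem has an $(\varepsilon,0)$-DP, $\alpha$-accurate algorithm, provided that $n\ge Cd\log(2T)/(\alpha\varepsilon)$.

## 5 Lower Bound

We first state the properties of the hard instances, at an arbitrary length scale $\ell$.

**Theorem 3 (Hard Instances).** There are absolute constants $C_1,C_2$ such that the following holds. Let $k\ge C_1\log\frac{2Qnd\Delta}{\alpha\ell}$ be an integer and let $K=k^{C_2}$. Suppose that
$$\min\Big\{d,\ \frac1\alpha,\ \frac{\Delta}{\alpha\ell}\Big\}\ge K,\qquad \delta\le\frac{10^{-3}}n,\qquad n\le\frac1{K\varepsilon}\sqrt{\frac{d\Delta}{\ell\alpha^3}} .$$
Then for every $Q$-query $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ there are a loss $f(w;x)=h(w)+g(w;x)$ and a dataset $S$ with these properties:

1. $f$ satisfies Assumption 1, and each $f(\cdot;x)$ is $(1/\ell)$-smooth.
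2. Each $g(\cdot;x)$ is convex, and both $h$ and $F_S$ are $(K\alpha/\ell)$-smooth.
3. $\mathbb P\big[\|\nabla F_S(\mathcal A^f(S))\|_\ell>\alpha\big]>1/100$.

Privacy is needed only for losses of this form.

**Theorem 4 (Main Result).** Consider any of the three problems, in its empirical or population version. Let $K=(C\log(2QndT))^C$ for a sufficiently large absolute constant $C$. Suppose that $\min\{d,1/\alpha,\alpha^2T\}\ge K$ and $\delta\le10^{-4}/n$. Then every $Q$-query, $(\varepsilon,\delta)$-DP, $\alpha$-accurate algorithm has
$$n\ \ge\ \frac{\sqrt{dT}}{K\varepsilon}.$$

**Remark 1.** Let $Q$ and $1/\delta$ be polynomially bounded, and let $\Delta=\beta=1$. In the range of Theorem 4, the optimal empirical errors for the nonsmooth, weakly convex and smooth problems are, up to logarithms,
$$r^{-1/3}\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{2/3},\qquad\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{1/2},\qquad\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{2/3}.$$
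The last of these answers the question of [1] for query-efficient algorithms.

**Remark 2.** The bounds in Theorems 4 and 2 differ by a factor of about $\sqrt{\alpha^2T/d}$. For an extreme case, take the nonsmooth problem with $\Delta=\varepsilon=1$, $\alpha=1/d$ and $r=\exp(-d^c)$, for a small constant $c$. Then $O(d^3)$ samples suffice with unlimited queries, whereas $\mathrm{poly}(T)$ queries require $\exp(\Omega(d^c))$ samples. Without privacy, $O(nT)$ queries suffice for every $n$.

**Idea of the proof.** The loss is an average of $m\approx d$ blocks of polylogarithmic dimension. Descending along a block runs a program with $R\approx\Delta/(\alpha\ell)$ inputs. Each input has two secret tokens, and each of $L\approx\alpha n$ active samples holds one of them. The program combines tokens along a binary tree into a short random key.

Every key secretly records the correlation between the tokens used to make it and those of one particular sample. Few queries reveal nothing about this record. A tracing attack on the $mR$ inputs then gives $L\gtrsim\sqrt{mR}/\varepsilon$, which is the desired bound.

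The difficulty is to exclude all other stationary points that an algorithm could find. We use three devices.

- **A periodic clock.** A point that skips to the end of the program without a valid key keeps descending, and the program restarts.
- **A hidden path.** Keeping a bounded list of candidate keys in a continuous way runs into a Brouwer-type obstruction. We place the point of failure at the end of a path that is too long to follow.
- **Scaled registers.** A key that represents $2^i$ inputs is stored at length scale $2^i$. Its value can then be charged to the objective without making the objective steep. This is what allows an arbitrarily small $\ell$, which the nonsmooth and weakly convex bounds need.

## 6 Conclusion

For query-efficient algorithms, adding noise to the gradients and composing is nearly optimal on nonsmooth, weakly convex and smooth empirical risks. Exhaustive search can use far fewer samples. The lower bound concerns the oracle model, and it does not determine the sample complexity with unlimited queries. It also does not cover losses with a dimension-free Lipschitz Hessian, and its logarithmic factors are not optimized.

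---

# Supplementary Material

## A Upper Bounds

**Proof of Theorem 1.** We use two published guarantees. Let $F$ satisfy Assumption 1, and suppose we have unbiased gradient estimates with second moment at most $2$. Then $O(T)$ estimates suffice for expected error $\alpha$ in the nonsmooth problem [12] and in the weakly convex problem [13]. We supply $\nabla F_S(w)+\mathcal N(0,I/d)$. The sensitivity is $2/n$, so the run is $O(dT/n^2)$-zCDP [9].

For the smooth problem we use a full-batch form of private SPIDER [1, 14]. Run $\lceil\Delta\beta/\alpha\rceil$ epochs of $q=\lceil1/\alpha\rceil$ normalized gradient steps, each of length $\alpha/\beta$.

- An epoch starts with the estimate $\nabla F_S(w_t)+\mathcal N(0,\alpha^2I/d)$.
- Each later step adds $\nabla F_S(w_t)-\nabla F_S(w_{t-1})+\mathcal N(0,\alpha^2I/(qd))$. This increment has sensitivity $2\alpha/n$.

An epoch is $O(d/(\alpha n)^2)$-zCDP, so the run is again $O(dT/n^2)$-zCDP. The estimation error $e_t$ has $\mathbb E\|e_t\|^2\le2\alpha^2$, and smoothness gives
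$$F_S(w_{t+1})\le F_S(w_t)-\tfrac\alpha\beta\big(\|\nabla F_S(w_t)\|-2\|e_t\|-\tfrac\alpha2\big).$$
Summing shows that a random iterate has expected error $O(\alpha)$. Rescale $\alpha$ by a constant. In all three cases, we finish with the fact that $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [9]. ∎

**Proof of Theorem 2.** Ekeland's principle [17] gives a point $w$ with $\|w\|\le8\Delta/\alpha$ and $\|\nabla F_S(w)\|\le\alpha/8$. Take a net of this ball, with radius $r$ in the nonsmooth problem and $\alpha/(8\beta)$ otherwise. It has $\exp(O(d\log 2T))$ points, and one of them has error at most $\alpha/2$. For weakly convex $F$, this uses the standard facts that $\|\nabla F^\beta\|\le2\|\nabla F\|$ and that $\nabla F^\beta$ is $2\beta$-Lipschitz.

Changing one sample moves every gradient by at most $2/n$. In the weakly convex case it moves the proximal point by at most $2/(n\beta)$, by strong convexity. So each error measure has sensitivity at most $4/n$. The exponential mechanism [22] on the net has expected error $\alpha/2+O(d\log(2T)/(n\varepsilon))$. ∎

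## B Construction of One Block

A block has parameters $k$ (large), $R=2^H$ with $1\le H\le k$, an integer $M\ge4$, and weights $\xi\in\{-1,0,1\}^R$. Put $\bar J=(k+1)^2$. Let $\psi_{a,b}$ equal $1$ on $(-\infty,a]$, equal $0$ on $[b,\infty)$, and be linear in between.

### B.1 Secret Vectors

Take the complete binary tree with leaves $1,\dots,R$, and let $|v|$ be the number of leaves below the node $v$. Draw the following vectors independently and uniformly from $\{\pm k^{-1/2}\}^k$:

- *addresses* $c_1,\dots,c_R$ and *path vectors* $p_1,\dots,p_M$;
- for each leaf $t$, two *keys* $\tau_{t,0},\tau_{t,1}$, also called *tokens*;
- for each internal node $v$, one *key* for each label $(\mathrm{sc},\mathrm{er},\nu)\in\{-|v|,\dots,|v|\}\times\{0,\dots,|v|\}\times[M]$.

We call $\mathrm{sc}$ the *score* and $\mathrm{er}$ the *erasure count*. The token $\tau_{t,b}$ has score $b\xi_t$ and erasure count $0$. Every node $v$ also has a formal *blank*, with score $0$ and erasure count $|v|$.

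Let $u$ and $u'$ be keys or blanks of the left and right child of $v$. Define $\mathrm{join}(u,u')$ as the key of $v$ whose score and erasure count are the sums of those of $u$ and $u'$. Its index $\nu$ is drawn uniformly, once, and independently for each pair.

The block is *separated* if all pairwise inner products of its vectors have absolute value at most $0.01$. We assume this throughout Appendix B.

### B.2 The Hidden Path

Regard $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^{\bar J}$.

**Lemma 5.** There is an $O(1)$-Lipschitz map $B:\mathbb R^{\bar J}\to\mathbb R^k$, vanishing for $\|\zeta\|\ge2$, with the following property. Let $0\le i\le M-4$. Suppose that $\|\zeta_0\|>3$, or that $\langle\zeta_0,p_j\rangle<1/4$ for all $j>i$. Then, whenever $\|\zeta-\zeta_0\|\le0.01$,

(a) $\|\zeta-B(\zeta)\|\ge0.005$;

(b) $B(\zeta)$ is unchanged if the map is built from $p_1,\dots,p_{i+4}$ alone.

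**Proof.** Let $\Gamma$ be the piecewise linear curve with $\Gamma(0)=0$ and $\Gamma(j)=p_j$, extended by constants outside $[0,M]$. By separation, a combination of at most four path vectors has norm at least $0.98$ times that of its coefficient vector.

For $0\le s<s'\le M$, some tail sum of the coefficients of $\Gamma(s')-\Gamma(s)$ is at least $\frac12\min\{s'-s,1\}$. Therefore
$$\|\Gamma(s)-\Gamma(s')\|\ge\tfrac15\min\{|s-s'|,1\}.\tag{1}$$
If $1\le s\le M$ and $s'\le s-2$, then $\Gamma(s)$ and $\Gamma(s')$ use disjoint path vectors. Therefore
$$\|\Gamma(s)-a\Gamma(s')\|\ge\tfrac12\qquad\text{for all }a\in[0,1].\tag{2}$$

Let $\rho$ be the distance from $\zeta$ to the curve, attained at $s^*\in[0,M]$. For $\rho<0.03$, let $\bar s$ be the average of $s\in[0,M]$ with weight $(0.04-\|\zeta-\Gamma(s)\|)_+$. By (1), this weight is supported in an interval of length $0.4$ containing $s^*$. Its integral is at least an absolute constant. Hence $|\bar s-s^*|\le0.4$, and $\bar s$ is locally $O(1)$-Lipschitz in $\zeta$. Define
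$$B(\zeta)=\psi_{0.01,0.02}(\rho)\;\Gamma\big(\bar s-3+6\,\psi_{0.005,0.01}(\rho)\big),$$
with $B(\zeta)=0$ for $\rho\ge0.02$. This map is $O(1)$-Lipschitz and vanishes for $\|\zeta\|\ge2$.

Both claims are immediate if $\|\zeta_0\|>3$. Otherwise, note that for $s\ge i+1$ we have $\langle\Gamma(s),p_j\rangle\ge0.49$ for some $j>i$. So every $s$ with $\|\zeta-\Gamma(s)\|\le0.04$ has $s<i+1$. This proves (b). For (a) there are three cases.

- If $\rho<0.005$, then $B(\zeta)=\Gamma(\bar s+3)$, and (1) gives distance at least $0.2-\rho$.
- If $0.01<\rho<0.02$ and $\bar s>3$, then $B(\zeta)$ is a multiple of $\Gamma(\bar s-3)$, and (2) gives distance at least $0.5-\rho$.
- Otherwise $B(\zeta)$ lies on the curve, so the distance is at least $\rho\ge0.005$. ∎

### B.3 The Program

A *register* is a vector in $\mathbb R^k$, and a *bank* is a tuple of $\bar J$ registers. A bank in use is assigned a node $v$ and a *width* $J$. For internal $v$, every key of $v$ is *admissible* in registers $1,\dots,J$. For a leaf $t$, the width is $k$, and the only admissible keys are $\tau_{t,0}$ in register $1$ and $\tau_{t,1}$ in register $2$.

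The *deficit* of a bank $y$ is
$$\operatorname{def}(y)=\min\Big\{|v|,\ \min_{a,\ u\text{ admissible in }a}\big[\mathrm{er}(u)+10|v|\,(\|y_a-u\|-0.1)_+\big]\Big\}.$$
It is $10|v|$-Lipschitz. If $\operatorname{def}(y)<|v|$, then some register is within $0.2$ of an admissible key $u$ with $\mathrm{er}(u)\le\operatorname{def}(y)$.

Let $u_a$ be the admissible key nearest to $y_a$. It is unique if its distance is at most $1/2$. Put
$$\chi_a=\psi_{0.2,0.3}(\|y_a-u_a\|),\qquad\hat\chi_a=\psi_{0.3,0.4}(\|y_a-u_a\|),$$
with both equal to $0$ if register $a$ has no admissible key.

The program visits the tree in post-order. An instruction reads its *source* banks and writes a *target* bank. It assigns *goals*, which depend only on the sources, to certain registers. There is also one separate address register $y_{\rm ad}$. The instructions are as follows.

**Read**, at a leaf $t$. There are no sources, and the target is a bank for $t$. The only register with a goal is $y_{\rm ad}$, and its goal is $c_t$.

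**Join**, at an internal node $v$. The sources are the width-$k$ banks $y,y'$ of its children, and the target has width $\bar J$. Let the index $0$ stand for the blank, with $\hat\chi_0=\hat\chi'_0=1$. For $a,b\in\{0,\dots,k\}$, register $(a,b)$ of the target has goal $\hat\chi_a\hat\chi'_b\,\mathrm{join}(u_a,u'_b)$.

**Reduce**, run after each Join for $J=\bar J,\dots,k+1$. The source $y$ has width $J$, and the target has the same node and width $J-1$. For $a\le J$, put $q_a=0$ if $\chi_a=0$. Otherwise put
$$q_a=\min\big\{\chi_a,\ 1-\max\{\chi_b:\chi_b>0,\ \mathrm{er}(u_b)<\mathrm{er}(u_a)\}\big\},\qquad\max\emptyset=0 .$$
Define $\zeta\in\mathbb R^{\bar J}$ by $\zeta_a=100(q_a-q_J)$ for $a\le J$, and $\zeta_a=0$ otherwise. Let $\omega$ consist of the first $J$ coordinates of $\zeta-B(\zeta)$, so that $\omega_J=0$.

Let $\mathrm{gap}_j$ be the difference between the $j$-th and $(j+1)$-th largest entries of $\omega$. When it is positive, let $a(j)$ be the least index among the $j$ largest entries. Register $j\le J-1$ of the target has goal
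$$\min\{1,\,200\bar J^2\,\mathrm{gap}_j\}\ \hat\chi_{a(j)}\,u_{a(j)} .$$

**Wrap**, run once at the end. The source is the width-$k$ bank of the root. There is no target, and there are no goals.

**Lemma 6.** Every goal has norm at most $1$ and is a $\mathrm{poly}(k)$-Lipschitz function of the sources. Consider a Join, or a Reduce with $\|\zeta-B(\zeta)\|\ge0.005$. If every register with a goal is within $0.1$ of it, then the deficit of the target is at most the sum of the deficits of the sources.

**Proof.** The key $u_a$ changes only where $\chi_a=\hat\chi_a=0$. The index $a(j)$ changes only where $\mathrm{gap}_j=0$. So the $q_a$ and the goals are continuous and piecewise $\mathrm{poly}(k)$-Lipschitz, which gives the first claim.

For a Join, choose in each source an index $a$ with $\hat\chi_a=1$ whose erasure count is at most the deficit of that source. The blank serves if the deficit is maximal. The corresponding goal is a key whose erasure count is at most the sum of the two deficits.

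For a Reduce, we may assume that $\operatorname{def}(y)<|v|$. Then some $b$ has $\chi_b=1$ and $\mathrm{er}(u_b)\le\operatorname{def}(y)$. Among the indices with $\chi_a\ge1/2$, one with the least erasure count has $q_a\ge1/2$. Since $\|\omega\|\ge0.005$ and $\omega_J=0$, some $j$ has $\mathrm{gap}_j\ge1/(200\bar J^2)$.

We claim that $q_{a(j)}>0$. If $\|\zeta\|<2$, every $q_a$ exceeds $0.4$. If $\|\zeta\|\ge2$, then $B(\zeta)=0$, so $q_{a(j)}$ strictly exceeds another nonnegative entry of $q$. The claim implies $\hat\chi_{a(j)}=1$ and $\mathrm{er}(u_{a(j)})\le\mathrm{er}(u_b)$. So the goal of register $j$ is a key with erasure count at most $\operatorname{def}(y)$. ∎

### B.4 The Objective

A bank is *live* from the end of the instruction that writes it to the end of the instruction that reads it. Three banks per height suffice for every target to be a bank that is not live. One holds a waiting left child, and the other two alternate.

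The variables of the block are a clock $s\in\mathbb R$, the register $y_{\rm ad}$, and the vector $2^iy$ for each bank $y$ of height $i$. We call $2^i$ the *scale* of the registers of that bank, and give $y_{\rm ad}$ scale $1$. The total dimension is $d_0=\mathrm{poly}(k)$. Distances between registers and keys always refer to the unscaled $y_a$. Lipschitz constants of objectives, directions of motion, and balls in $\mathbb R^{d_0}$ refer to the scaled variables.

An instruction at node $v$ occupies a clock interval of length $|v|$, and Wrap has length $R$. Lay these intervals end to end, starting at $0$, and repeat them periodically. The period is $\Pi\le R\,\mathrm{poly}(k)$. Put $W=200\Pi/R$.

Let $\theta\in[0,1]$ be the relative position of $s$ in its interval, and let $\lambda(\theta)=1-\psi_{0.4,0.6}(\theta)$. Let $\sigma(\theta)$ equal $4$ on $[0,0.1]\cup[0.9,1]$, equal $0.04$ on $[0.3,0.7]$, and be linear in between. Define $P_0=P_1+P_2+P_3$, where

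$$P_1=\Pi-(s\bmod\Pi)+W\Big[\sum_{\text{live non-sources}}\operatorname{def}+(1-\lambda(\theta))\sum_{\text{sources}}\operatorname{def}+\lambda(\theta)\operatorname{def}(\text{target})\Big],$$

$$P_2=20W|v|\sum_{\text{registers }z\text{ with a goal}}\big(\min\{\|z-\mathrm{goal}(z)\|,4\}-\sigma(\theta)\big)_+,$$

$$P_3=\sum_{\text{all registers }z}\mathrm{scale}(z)\,(\|z\|-2)_+ .$$

In Wrap, "$\operatorname{def}(\text{target})$" means the constant $R/200=\Pi/W$. With this convention $P_1$ is continuous at the ends of all intervals, including the end of the period. The term $P_2$ vanishes near these ends.

A deficit at node $v$ is at most $|v|$ and is $10|v|$-Lipschitz in a bank of scale $|v|$. An instruction at $v$ has length $|v|$, and its sources have scale at least $|v|/2$. Hence $P_0$ is $\mathrm{poly}(k)$-Lipschitz, with no factor of $R$. Also $P_0\ge0$ everywhere, and $P_0\le\Pi+1$ near the origin.

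A *record* $x=(b_t,\tau_t)_{t\le R}$ lists one bit and one vector of $\{\pm k^{-1/2}\}^k$ for each leaf. It is *genuine* if $\tau_t=\tau_{t,b_t}$ for all $t$. Writing $y^{(t)}$ for the target bank of leaf $t$, define
$$D_0(w;x)=\max_t\big(\|y^{(t)}_{1+b_t}-\tau_t\|+20\langle y_{\rm ad},c_t\rangle-10\big)_+ .$$
This function is convex and $21$-Lipschitz, and it vanishes near the origin.

Choose $\varrho=1/\mathrm{poly}(k)$ so that a move of length $2\varrho$ changes the clock and each register by at most $10^{-3}$. Within one instruction, we require the same of each goal and of $\zeta$. Let $P$ and $D$ be the averages of $P_0$ and $D_0$ over balls of radius $\varrho$. Such an average of a $G$-Lipschitz function is $G$-Lipschitz and $(d_0G/\varrho)$-smooth.

Put $\kappa=10^{-4}/k$ and $\gamma=\kappa/2$. Fix $A=\mathrm{poly}(k)\ge1$ such that $P$ and $\kappa D$ are $A$-Lipschitz and $A$-smooth, and $P(0)\le AR$.

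### B.5 Descent Directions

A point is *terminal* if its clock is in Wrap and one of the first $k$ source registers is within $1/2$ of a root key with erasure count below $R/200$. It is *exceptional* if its clock is in a Reduce, $\|\zeta\|\le3$, and $\langle\zeta,p_j\rangle\ge1/4$ for some $j>M-4$. All other points are *ordinary*.

**Lemma 7.** Let $x_1,\dots,x_L$ be genuine records, and let $G=P+\frac\kappa L\sum_iD(\cdot;x_i)$. For every ordinary $w$ there is a unit vector $e$ such that $\langle\nabla G(w'),e\rangle\le-\gamma$ whenever $\|w'-w\|\le\varrho$.

**Proof.** Let $U$ be the ball of radius $2\varrho$ around $w$. It suffices to find a unit direction along which the unaveraged function decreases at rate $\gamma$ throughout $U$.

In every case except Case 5, we give a direction of norm at most $100k$ along which $P_0$ decreases at rate at least $1/2$. This is enough, because $\frac1{200k}-21\kappa\ge\gamma$. All conditions are evaluated at $w$, and each case assumes that the earlier ones fail. Note that moving a register toward a point of the unit ball never increases $P_3$ on $U$.

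*Case 1: some register has norm at least $2.5$.* Move it toward $0$ at unit speed. It is far from all keys, so no deficit or goal changes. Goals lie in the unit ball, so $P_2$ does not increase. The term $P_3$ decreases at rate at least $1/2$.

In the remaining cases, the truncation at $4$ in $P_2$ is inactive on $U$.

*Case 2: $\theta\le0.05$ or $\theta\ge0.65$.* Advance the clock. Here $\lambda$ is constant and $\sigma$ is nondecreasing, so $P_0$ decreases at rate at least $1$. This remains true across the end of an interval.

*Case 3: $0.05<\theta<0.35$.* Advance the clock at unit speed. At the same time, move every register that is more than $0.02$ from its goal toward that goal, at speed $40$. Since $\lambda=0$, the term $P_1$ decreases at rate $1$.

The distance of a moved register from its goal falls at rate at least $20/|v|$, while $\sigma$ falls at rate at most $20/|v|$. The other registers contribute nothing to $P_2$ on $U$. So $P_2$ does not increase.

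In the remaining cases, $\sigma=0.04$ on $U$.

*Case 4: some register is at least $0.05$ from its goal.* Move it toward the goal at unit speed. Then $P_2$ decreases at rate at least $18W$, and $P_1$ increases at rate at most $10W$.

*Case 5: the instruction is Read at $t$, and registers $1$ and $2$ of the target are at least $0.05$ from $\tau_{t,0}$ and $\tau_{t,1}$, respectively.* Move both toward their tokens at unit speed. The deficit of the target does not increase, so neither does $P_0$.

On $U$ we have $\|y_{\rm ad}-c_t\|\le0.06$. So the $t$-th expression in $D_0(\cdot;x_i)$ is positive, and all the others are negative. Since $x_i$ is genuine, $D_0(\cdot;x_i)$ decreases at rate at least $0.9$. After normalizing the direction, the total rate is at least $0.9\kappa/\sqrt2\ge\gamma$.

*Case 6: none of the above.* Advance the clock. The derivative of $P_0$ is
$$-1+\frac{W\lambda'(\theta)}{|v|}\Big[\operatorname{def}(\text{target})-\sum_{\text{sources}}\operatorname{def}\Big].$$
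We check that the bracket is nonpositive on $U$.

- For Read, one register is within $0.1$ of its token, so the deficit of the target is $0$.
- For Join and Reduce, apply Lemma 6. Its condition for Reduce follows from Lemma 5(a) with $i=M-4$, because $w$ is not exceptional.
- For Wrap, the source has deficit at least $R/200$, because $w$ is not terminal. ∎

## C Lower Bound

### C.1 The Loss

Let $m=\lfloor d/d_0\rfloor$. Write $w=(w_1,\dots,w_m)$ and ignore any remaining coordinates. Set
$$\eta=\frac{10^{-3}}n,\qquad M=\Big\lceil\frac{3m\bar J^2(Q+1)^2}\eta\Big\rceil,\qquad a=\frac{400\alpha}\gamma,\qquad\mu=\frac\ell\varrho\sqrt{\frac{600A}\gamma},\qquad L=\lceil2naA\rceil .$$
Let $R$ be the largest power of two with $a\mu AR\le\Delta$. If $C_1$ and $C_2$ are large enough, then
$$2\le R\le2^k,\qquad R\ge\frac{\Delta}{\alpha\ell\,\mathrm{poly}(k)},\qquad 2aAk\le1 .$$
In particular, $L\le n$.

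Put $N=mR$, and call a pair (block, leaf) a *column*. Given $\xi\in\{-1,0,1\}^N$, draw $m$ independent blocks with the corresponding weights. A sample is either empty or a tuple $x=(x^1,\dots,x^m)$ of records. Define
$$h(w)=\frac{a\mu}m\sum_jP^j\Big(\frac{\sqrt m\,w_j}\mu\Big),\qquad g(w;x)=\frac nL\cdot\frac{a\mu\kappa}m\sum_jD^j\Big(\frac{\sqrt m\,w_j}\mu;x^j\Big),$$
with $g=0$ for the empty sample. If some block is not separated, set $f=0$ instead.

The function $h$ is $aA$-Lipschitz and $(aA/\ell)$-smooth. Each $g(\cdot;x)$ is convex, $\frac12$-Lipschitz and $\frac1{2\ell}$-smooth. Moreover $f\ge0$ and $f(0;x)\le\Delta$.

For $X\in\{0,1\}^{L\times N}$, let $S(X)$ consist of $n-L$ empty samples and the $L$ genuine samples whose bits are the rows of $X$. Then
$$F_{S(X)}(w)=\frac{a\mu}m\sum_jG^j\Big(\frac{\sqrt m\,w_j}\mu\Big),$$
with $G^j$ as in Lemma 7. This function is $(2aA/\ell)$-smooth. So parts 1 and 2 of Theorem 3 hold. We call $\sqrt m\,w_j/\mu$ the $j$-th block of $w$, and claim that
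$$\text{if at least }m/100\text{ blocks of }w\text{ are ordinary, then }\|\nabla F_{S(X)}(w)\|_\ell\ge2\alpha.\tag{3}$$

To see this, let $e$ have components $e_j/\sqrt m$ on the ordinary blocks, with $e_j$ from Lemma 7, and zero elsewhere. Then $\|e\|\le1$. If $\|w'-w\|\le\ell$, the fraction of blocks that move by more than $\varrho$ is at most $(\ell/\mu\varrho)^2=\gamma/(600A)$. Each $G^j$ is $2A$-Lipschitz, so
$$\langle\nabla F_{S(X)}(w'),e\rangle\le a\Big(-\frac\gamma{100}+3A\cdot\frac\gamma{600A}\Big)=-2\alpha .$$
This inequality passes to convex combinations of gradients, which proves (3).

### C.2 The Queries Do Not Reveal the Scores

Define the tracing statistic $\mathcal T(w)$ as a sum over the terminal blocks of $w$. Each contributes the score of the root key at the first register that makes it terminal. Thus $|\mathcal T|\le N$. Put $\mathcal T=0$ if some block is not separated.

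We compare the real run of $\mathcal A$ on $S(X)$ with an *ideal run*, in which vectors are drawn only when they are *opened*. Initially, the addresses and the tokens occurring in $S(X)$ are opened.

Each opened key of a node $v$ carries a word in $\{0,1,*\}^{|v|}$. The token $\tau_{t,b}$ carries $b$, and a blank carries only stars. A join carries the concatenation of the two words. The erasure count of a key is its number of stars.

On each query, the ideal oracle does the following in every block.

1. It finds the opened admissible keys within $1/2$ of the source registers.
2. If the instruction is a Join, it opens the join of each pair of these keys or blanks, unless that pair was joined before. This opens at most $\bar J$ keys.
3. It opens the next four path vectors.
4. It answers by the formulas above, ignoring all unopened vectors.

Every newly opened vector is drawn independently and uniformly. If the opened vectors ever violate separation, the ideal run stops and outputs $0$.

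The output of the ideal run determines a vector $Z\in\{0,1\}^N$. In a block that is terminal for the opened keys, take the word of the key at the first register that makes it terminal, and replace stars by $0$. In the other blocks take zeros. A column is *certified* if its block is terminal and its symbol is not a star. By construction:

- the law of the ideal run depends on $X$ but not on $\xi$;
- if column $c$ is certified, then $Z_c=X_{ic}$ for some $i$.

**Lemma 8.** For all $X$ and $\xi$, the two runs can be coupled so that the following holds with probability at least $1-\eta$. All blocks are separated. The runs have the same output $w$ and the same terminal blocks. No block of $w$ is exceptional, and $\mathcal T(w)=\langle Z,\xi\rangle$.

**Proof.** Let the ideal oracle open a vector by reading it from the real instance. To open a join, it first reads the index $\nu$ of the pair. If the resulting label has been opened before, call this a *collision* and use an independent vector instead. Every vector supplied is then uniform and independent of everything read earlier. So this run has the ideal law.

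Treat the output as query number $Q+1$. Say that a query is *lucky* if, in some block, one of the following holds when it is made:

- a register is within $1/2$ of an unopened key;
- the vector $\zeta$ computed from the opened keys has norm at most $3$ and inner product at least $1/4$ with an unopened path vector.

Suppose that all blocks are separated, and that there is no collision and no lucky query. Keys at distance more than $1/2$ from a register affect no deficit or goal through that register, anywhere on the averaging ball. By Lemma 5(b), the opened path vectors determine $B$ there. By induction, the two oracles give the same answers.

The score of an opened key is the inner product of its word, with stars read as $0$, and the corresponding entries of $\xi$. Also, at most $4Q\le M-4$ path vectors per block are opened before the output. All the conclusions follow.

It remains to bound the three bad events. A block has at most $V=20R^3M$ vectors and at most $k^4$ registers.

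- A collision has probability at most $m\bar J^2(Q+1)^2/M\le\eta/3$.
- By Hoeffding's inequality, separation fails with probability at most $2mV^2e^{-k/20000}$.
- A lucky query yields a vector of norm at most $3$ whose inner product with an unopened vector is at least $1/4$. Given the past, each unopened vector is uniform. So the probability is at most $m(Q+1)(k^4+1)Ve^{-k/288}$.

Since $\log V=O\big(\log\frac{2Qnd\Delta}{\alpha\ell}+\log k\big)$, the last two bounds are each at most $\eta/3$ when $C_1$ is large. ∎

### C.3 The Tracing Attack

Let $\Lambda=2\ln(20L)$. For each column $c$, independently draw $\vartheta_c$ uniformly from $[-\Lambda,\Lambda]$, and put $\pi_c=1/(1+e^{-\vartheta_c})$. Given $\pi$, let $X,X',X''$ be independent $L\times N$ matrices, with independent $\mathrm{Bernoulli}(\pi_c)$ entries in column $c$.

**Lemma 9.** Let $Z$ come from the ideal run on $X$. If the expected fraction of uncertified columns is at most $1/25$, then
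$$\sum_{i=1}^L\mathbb E\langle Z,X_i-X_i'\rangle\ge\frac N{4\Lambda}.$$

**Proof.** Let $\phi_c(\vartheta)=\mathbb E[Z_c\mid\vartheta_c=\vartheta]$. Differentiating the likelihood of column $c$ gives $\phi_c'(\vartheta)=\mathbb E[Z_c\sum_i(X_{ic}-\pi_c)\mid\vartheta_c=\vartheta]$. So the sum in the lemma equals
$$\frac1{2\Lambda}\sum_c\big(\phi_c(\Lambda)-\phi_c(-\Lambda)\big).$$

A column consists entirely of ones with probability at least $\frac14(1-Le^{-\Lambda/2})\ge\frac15$. The same holds for zeros. Let $e_c^b$ be the probability that $Z_c\ne b$, given that column $c$ is constantly $b$. In that event the column is uncertified. Hence $e_c^0+e_c^1\le5\,\mathbb P[c\text{ is uncertified}]$.

Given column $c$ of $X$, the variable $Z_c$ is independent of $\vartheta_c$. Therefore
$$\phi_c(\Lambda)-\phi_c(-\Lambda)\ge1-2Le^{-\Lambda}-e_c^0-e_c^1 .$$
The average of the right side over $c$ is at least $1-\frac1{200}-\frac15\ge\frac12$. ∎

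**Proof of Theorem 3.** Suppose that part 3 fails for every loss and every dataset $S(X)$ of Section C.1. Consider the event of Lemma 8, and suppose also that the output has Goldstein measure at most $\alpha$. By (3), more than $0.99m$ blocks are then terminal. Each of them has fewer than $R/200$ stars. So the expected fraction of uncertified columns is at most $\eta+\frac1{100}+\frac1{100}+\frac1{200}<\frac1{25}$, and Lemma 9 applies.

Fix $i$, and build the loss with $\xi=X_i-X_i'$. Let $\tilde X$ be $X$ with row $i$ replaced by $X_i''$. Let $\mathcal T$ and $\tilde{\mathcal T}$ be the values of the tracing statistic at the outputs on $S(X)$ and $S(\tilde X)$.

Condition on the matrices and the blocks. The loss and the statistic are then fixed, and the two datasets differ in at most one sample. Applying privacy to the positive and negative parts of the statistic, and then averaging, gives
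$$\mathbb E\mathcal T\le\mathbb E\tilde{\mathcal T}+2\varepsilon\,\mathbb E|\tilde{\mathcal T}|+2\delta N .$$

Let $\tilde Z$ come from the ideal run on $\tilde X$. Given $\pi$, the vector $\xi$ is independent of $\tilde Z$, and its entries are independent, centered and bounded by $1$. So $\langle\tilde Z,\xi\rangle$ has mean $0$ and second moment at most $N$. Applying Lemma 8 to both datasets gives
$$\mathbb E\langle Z,X_i-X_i'\rangle\le2\varepsilon\sqrt N+(2\delta+6\eta)N .$$
The ideal run on $X$ does not depend on $i$. Summing over $i$ and using Lemma 9, we obtain
$$1\le\frac{8\Lambda L\varepsilon}{\sqrt N}+8\Lambda L(\delta+3\eta).\tag{4}$$

We have $\Lambda\le\min\{k,6n\}$ and $L\le1+2naA$, so $\Lambda L\le7n$. Hence the second term of (4) is at most $0.224$. For the first term, the hypotheses give
$$\sqrt N\ge\frac{\sqrt{d\Delta/(\alpha\ell)}}{\mathrm{poly}(k)}\ge\frac{K\max\{1,\alpha n\varepsilon\}}{\mathrm{poly}(k)},\qquad\Lambda L\varepsilon\le\mathrm{poly}(k)\max\{1,\alpha n\varepsilon\}.$$
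These polynomials do not depend on $C_2$. So the first term is at most $1/2$ when $C_2$ is large, contradicting (4). ∎

**Proof of Theorem 4.** For the empirical versions, apply Theorem 3 with accuracy $\alpha'=100\alpha$ and $k=\lceil C_1\log(2QndT)\rceil$. Write $K'=k^{C_2}$, and choose $\ell$ as follows.

- *Nonsmooth:* take $\ell=r$.
- *Smooth:* take $\ell=1/\beta$, and note that $\|\nabla F(w)\|\ge\|\nabla F(w)\|_\ell$.
- *Weakly convex:* take $\ell=K'\alpha'/\beta$. By part 2, the loss is $\beta$-weakly convex. The proximal point $\hat w$ of $w$ satisfies $\nabla F^\beta(w)=2\beta(w-\hat w)=\nabla F(\hat w)$. So $\|\nabla F^\beta(w)\|\le\alpha'$ implies $\|\nabla F(w)\|_\ell\le\alpha'$.

In each case, $T/(10^8K')\le\Delta/(\ell\alpha'^3)\le T$. Suppose that $n<\sqrt{dT}/(K\varepsilon)$. For large $C$, the hypotheses of Theorem 3 then hold. So on some instance the error exceeds $100\alpha$ with probability greater than $1/100$, and the algorithm is not $\alpha$-accurate.

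For the population versions we use resampling, as in [5]. Given a dataset $S$ of size $10n$, run the population algorithm on $n$ independent uniform draws from $S$. The result is $\alpha$-accurate for $F_S$. It remains to check privacy.

Let $S'$ be a neighbor of $S$. Let $Y\sim\mathrm{Bin}(n,\frac1{10n})$ count the draws of the changed sample, and let $p_0$ be the probability of an output event $E$ given $Y=0$. Group privacy gives
$$\mathbb P_S[E]\le p_0\,\mathbb Ee^{\varepsilon Y}+\delta\,\mathbb E[Ye^{\varepsilon Y}]\le e^{0.2\varepsilon}p_0+0.34\delta,$$
$$\mathbb P_{S'}[E]\ge p_0\,\mathbb Ee^{-\varepsilon Y}-\delta\,\mathbb EY\ge e^{-0.1\varepsilon}p_0-0.1\delta .$$
So the new algorithm is $(\varepsilon,\delta)$-DP. Since $\delta\le10^{-3}/(10n)$, the empirical argument applies with $10n$ samples. Enlarging $C$ completes the proof. ∎
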